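# The Price of Narrow Queries in Learning Range Restricted Horn Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $t$ and $k$ bound the numbers of terms and variables in a target clause. The algorithm of Arias and Khardon for range restricted Horn expressions combines examples by pairings, which have at most $t$ terms, in place of the least general generalisation (*lgg*), which can have $t^2$. We show that the factor $t^k$ in its bounds is the price of these small queries. Suppose that hypotheses are range restricted Horn expressions of size $t^{O(k)}$, and that membership queries have at most $w\ge t$ terms, or as many as a positive counterexample. Then for $k=o(t)$ every learner needs $\frac12((1-o(1))t^2/w)^k$ queries, even for one unknown clause over a known background theory of polynomial size. Ignoring computation time, we match this bound in two cases: for all range restricted Horn expressions when $w=t$, and for non-recursive Datalog definitions over a known background when $w/t\to\infty$. For such definitions, at bounded arity, $t^2$ terms permit polynomially many queries, while $(1-\varepsilon)t^2$ terms can force exponentially many.

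## 1 Introduction

This paper asks how large the membership queries must be when a first order Horn expression is learned from entailment. The framework is that of [FP93], where a learner identifies an unknown expression using equivalence and membership queries about clauses. We call the number of distinct terms in a clause its *width*. Target clauses have width at most $t$ and at most $k$ variables.

Algorithms in this framework combine examples in one of two ways. The first takes the *lgg* [Plo70], or direct product, of two examples and then minimises it. It asks queries of width up to $t^2$, and gives polynomial algorithms for non-recursive definitions [RT97, CDK13]. The second uses one-to-one *pairings* of terms, and so stays within width $t$. It was developed for function free and range restricted expressions in [Kha99a, Kha99b, AK00]. The bound on membership queries in the journal version [AK02] contains the factor $t^{3k}$, and the need for an exponential dependence on $k$ is recorded as an open question in [KLOW18].

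The lower bounds obtained from the VC dimension are polynomial in the size of the target [Kha99a, AK06a]. The closest earlier work is [AK06b]. It constructs clauses with exponentially many pairings, and deduces that the existing pairing algorithms can make exponentially many queries. This leaves open whether a different choice of equally small queries would do better.

We prove a lower bound for every learner, deterministic or randomised, whose membership queries have width at most $w$ and whose hypotheses are range restricted Horn expressions of size $t^{O(k)}$. For a prime $q\ge k\ge2$ and $w\ge t=q+k$, such a learner needs

$$\frac12\left(\frac{q^2}{w+1}\right)^k$$

queries (Theorem 8). The targets have polynomial size and predicates of arity at most two, and only one of their clauses is unknown. Thus $t^k$ is unavoidable at the width of a pairing, and an exponential cost remains almost up to the full width of the *lgg*.

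We complement this with two upper bounds, which count queries but not computation time. At width $t$, all range restricted Horn expressions can be learned with the factor $t^k$ in place of $t^{3k}$ (Theorem 14). For non-recursive definitions built from variables and constants over a known background theory, the factor is $(t^2/(w-t-k))^k$, and it disappears at $w=t^2$ (Theorem 16).

Section 2 fixes the model. Section 3 constructs the hard targets and Section 4 proves the lower bound. Section 5 gives the upper bounds, and Section 6 compares the results with earlier ones.

## 2 Preliminaries

### 2.1 Range Restricted Horn Expressions

The signature has $s$ predicates of arity at most $a$, and a finite set $F$ of function symbols of arity at most $a'$. Arity zero is allowed. All clauses are definite and are written $A\to b$, where $A$ is a finite set of atoms. We write $Terms(A)$ for the set of terms and subterms in $A$. The clause is *range restricted* if $Terms(b)\subseteq Terms(A)$, and *flat* if its terms are variables and constants. An *expression* is a finite conjunction of range restricted clauses.

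A set $Q$ *maps into* $A$ if $Q\theta\subseteq A$ for some substitution $\theta$. If also $b\theta=b'$, then $Q\to b$ *subsumes* $A\to b'$. If instead $b\theta\notin A$, then $A$ *violates* $Q\to b$ via $\theta$. A set is *$T$-closed* if it violates no clause of $T$. The least $T$-closed superset of $A$ is denoted $cl_T(A)$. By range restriction it has the same terms as $A$.

**Lemma 1** *For an expression $T$, we have $T\models A\to b$ if and only if $b\in cl_T(A)$.*

**Proof.** Forward chaining is sound. For the converse we use the standard interpretation, as in [AK00]. Its domain is $Terms(A\cup\{b\})\cup\{*\}$. Functions act syntactically when the result is in the domain, and give $*$ otherwise. The true atoms are those of $cl_T(A)$. If an antecedent is true under an assignment, none of its terms evaluates to $*$, so the assignment acts as a substitution. Hence the interpretation satisfies $T$. It falsifies $A\to b$ when $b\notin cl_T(A)$. ■

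In particular, a $T$-closed set violates no clause entailed by $T$.

### 2.2 The Learning Model

A *membership query* asks whether the target $T$ entails a clause. An *equivalence query* presents an expression $H$. Unless $H\equiv T$, the oracle returns a clause entailed by $T$ and not by $H$ (a *positive* counterexample), or the reverse (a *negative* one). The final output counts as one more equivalence query. Computation is free.

**Definition 1 (Narrow learner)** A learner is *$w$-narrow* if each of its membership queries has width at most $w$, or at most the width of a positive counterexample already received.

The second alternative allows counterexamples to be minimised. The algorithm of [AK00] is $t$-narrow: minimisation never increases the width, and its pairings have width at most $t$.

**Definition 2 (Size)** The *size* of $H$ relative to an expression $B$ is the sum of $1+width(C)$ over the clauses $C$ of $H$ that $B$ does not entail.

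### 2.3 Partial generalisations

The following operation computes a chosen part of the *lgg*.

**Definition 3 (Partial lgg)** Let $I$ be $\{1\}$ or $\{1,2\}$, let $A_i$ $(i\in I)$ be sets of atoms, and let $K_0\subseteq K\subseteq\prod_{i\in I}Terms(A_i)$. Define a term $[\kappa]$ for each $\kappa\in K$ as follows. Suppose that $\kappa\notin K_0$, and that there are $f\in F$ and $\kappa^1,\dots,\kappa^j\in K$ with $\kappa_i=f(\kappa^1_i,\dots,\kappa^j_i)$ for all $i$. Then $[\kappa]=f([\kappa^1],\dots,[\kappa^j])$. Otherwise $[\kappa]$ is a new variable $y_\kappa$. The *partial lgg* is

$$\Pi=\{p([\kappa^1],\dots,[\kappa^j]) \mid \kappa^1,\dots,\kappa^j\in K,\ p(\kappa^1_i,\dots,\kappa^j_i)\in A_i\text{ for all }i\}.$$

Let $\pi_i$ be the substitution $y_\kappa\mapsto\kappa_i$, so that $[\kappa]\pi_i=\kappa_i$. Taking all pairs for $K$, with $K_0=\emptyset$, gives the usual *lgg*.

**Lemma 2**

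1. *$\Pi$ has at most $|K|$ terms, and $\Pi\pi_i\subseteq A_i$.*
2. *If every $A_i$ is $H$-closed, then so is $\Pi$.*
3. *Let $Q\theta_i\subseteq A_i$ for all $i$. Suppose that $(\tau\theta_i)_i$ lies in $K$ for every $\tau\in Terms(Q)$, and lies outside $K_0$ when $\tau$ is not a variable. Then there is a $\theta$ with $Q\theta\subseteq\Pi$ and $\tau\theta=[(\tau\theta_i)_i]$ for all $\tau\in Terms(Q)$.*

**Proof.** Part 1 holds because the terms $[\kappa]$ are closed under subterms. For part 2, let $Q\to b$ be in $H$ with $Q\theta\subseteq\Pi$. Then $b\theta\pi_i\in A_i$ for all $i$. By range restriction the arguments of $b\theta$ have the form $[\kappa]$, so $b\theta\in\Pi$. For part 3, define $\theta$ on variables by the stated equation. The equation extends to $Terms(Q)$ by induction, and the inclusion follows. ■

## 3 The Construction

The unknown clause tests for a path labelled by a secret word of length $k$. The counterexamples are complete automata on $q$ states, so they contain a path for every word. The background theory rebuilds an entire automaton from any pair of terms that carries too many labels. To keep this theory small while allowing exponentially many automata, we index the automata by an erasure code.

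### 3.1 A code decoded by forward chaining

We use propositional symbols $S_{g,\lambda}$, read as "position $g$ holds the value $\lambda$". A set of atoms *marks* $g$ if it contains $S_{g,\lambda}$ for some $\lambda$. The next lemma expresses two standard ideas as Horn clauses: decoding sparse parity checks [SS96, LMSS01], and grouping bits into larger symbols [ABN+92].

**Lemma 3** *Let $h\ge1$ be an integer and $0<\gamma\le1/2$. There are $G=O(h/\gamma)$, $D=O(\log(1/\gamma))$, a set $\mathcal A\subseteq\Lambda^G$ of at least $2^h$ words over $\Lambda=\{0,1\}^D$, and a propositional expression $B_0$ of length polynomial in $h/\gamma$, such that:*

1. *For each $\alpha\in\mathcal A$ there is a $B_0$-closed set $M_\alpha$ that contains $S_{g,\lambda}$ exactly when $\lambda=\alpha_g$.*
2. *A $B_0$-closed set that marks more than $\gamma G$ positions marks all positions.*
3. *Distinct words of $\mathcal A$ agree in at most $\gamma G$ positions.*

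**Proof.** Put $n=2h$ and $\epsilon=10^{-4}$.

*Checks.* Each of $n$ bits picks five of $h$ checks, independently and uniformly. Identify a check $J$ with the set of bits that picked it. Consider a set $Y$ of $j$ bits, with $1\le j\le\epsilon n$. If no check meets $Y$ in exactly one bit, then at least half of the $5j$ picks of $Y$ repeat an earlier one. Each pick does so with conditional probability at most $10j/n$. The probability that some $Y$ of size $j$ fails in this way is therefore at most

$$(3n/j)^j\,2^{5j}\,(10j/n)^{5j/2}\le4^{-j}.$$

These probabilities sum to less than $1/3$. Also $\mathbf E\sum_J4^{|J|}\le h(1+3/h)^{10h}\le h\exp(30)$. By Markov's inequality we can fix the checks so that $\sum_J4^{|J|}=O(h)$ and every nonempty $Y$ with $|Y|\le\epsilon n$ meets some check in exactly one bit.

*Tuples.* Put $D=\lceil\epsilon^{-1}\ln(8/\gamma)\rceil$, $G=\lceil(n+1)/\gamma\rceil$ and $u=\lceil\gamma G\rceil$. For each position $g$, choose a uniformly random tuple of bits $(i_{g,1},\dots,i_{g,D})$. It avoids a fixed $Y$ with $|Y|>\epsilon n$ with probability at most $\gamma/8$. So at least $u$ tuples avoid $Y$ with probability at most $\binom Gu(\gamma/8)^u\le2^{-u}<2^{-n}$. We can therefore fix the tuples so that every such $Y$ is avoided by fewer than $\gamma G$ of them.

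*Clauses.* Introduce symbols $X_{i,0},X_{i,1}$ for each bit $i$. Let $B_0$ consist of:

- $\{X_{j,\beta_j}\mid j\in J\setminus\{i\}\}\to X_{i,\beta_i}$, for each check $J$, each $i\in J$ and each $\beta\in\{0,1\}^J$ of even parity;
- $S_{g,\lambda}\to X_{i_{g,d},\lambda_d}$, for all $g,\lambda,d$;
- $\{X_{i_{g,d},\lambda_d}\mid 1\le d\le D\}\to S_{g,\lambda}$, for all $g,\lambda$.

The first group has $O(h)$ clauses, and $2^D$ is polynomial in $1/\gamma$. This gives the length bound.

At least $2^h$ vectors $\beta\in\{0,1\}^n$ have even parity on every check. Each gives a word $\alpha$ with $\alpha_g=(\beta_{i_{g,1}},\dots,\beta_{i_{g,D}})$, and these words form $\mathcal A$. The set $M_\alpha$ of all $X_{i,\beta_i}$ and all $S_{g,\alpha_g}$ is closed, which proves part 1.

Suppose that a closed set marks more than $\gamma G$ positions. Let $Y$ consist of the bits $i$ for which it contains neither $X_{i,0}$ nor $X_{i,1}$. The tuple of each marked position avoids $Y$, so $|Y|\le\epsilon n$. If $Y$ were nonempty, some check would meet it in one bit, and a clause of the first group would be violated. Hence $Y=\emptyset$, and the third group marks every position. This proves part 2.

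Finally, intersect the closed sets given by two distinct vectors $\beta$. The intersection is closed and has $Y\ne\emptyset$, so it marks at most $\gamma G$ positions. This proves part 3, and shows that distinct vectors give distinct words. ■

### 3.2 The background theory

Fix an integer constant $c\ge1$. Let $q$ be a prime, $2\le k\le q$ and $t=q+k$. Put $L=t^{ck}$, and apply Lemma 3 with

$$\gamma=t^{-(c+3)},\qquad h=\lceil\log_2(4L^2q^{2k})\rceil.$$

Let $r=\lceil D/\log_2q\rceil$ and identify $\Lambda$ with a subset of $\mathbb F_q^r$. Since $t\le q^2$, we have $r=O(c)$.

A *letter* is a triple $\sigma=(g,u,v)$, where $g$ is a position, $u\in\mathbb F_q^r$ and $v\in\mathbb F_q$. Besides the symbols of $B_0$, the signature has a binary predicate $E_\sigma$ for each letter, a unary predicate $P_i$ and a constant $c_i$ for each $i\in\mathbb F_q$, and a propositional symbol $goal$.

For $\lambda\in\Lambda$ and $j\in\mathbb F_q$, define the hyperplane

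$$\Gamma(\lambda,j)=\{(u,v)\in\mathbb F_q^{r+1}\mid v-\langle\lambda,u\rangle=j\}.$$

A set $Z$ of $r+1$ affinely independent points lies in exactly one hyperplane of $\mathbb F_q^{r+1}$. If this is some $\Gamma(\lambda,j)$, put $\lambda(Z)=\lambda$. Otherwise choose $\lambda(Z)\in\Lambda$ arbitrarily.

**Definition 4 (Background theory)** The expression $B$ consists of $B_0$ and the following clauses.

- *Recognition.* For every $g$ and every set $Z$ of $r+1$ affinely independent points,
$$\{E_{(g,u,v)}(y,y')\mid(u,v)\in Z\}\to S_{g,\lambda(Z)}.$$
- *Completion.* For all $g,\lambda,i,j$ and all $(u,v)\in\Gamma(\lambda,j-i)$,
$$S_{g,\lambda},\,P_i(y),\,P_j(y')\to E_{(g,u,v)}(y,y').$$

There are at most $Gq^{(r+1)^2}$ recognition clauses and $Gq^{2r+2}$ completion clauses. For fixed $c$, the number of symbols and the length of $B$ are thus polynomial in $t$. No clause of $B$ has more than two terms.

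### 3.3 The unknown clause and the counterexamples

For a word $x=\sigma_1\cdots\sigma_k$ of letters, let $T_x=B\wedge C_x$, where $C_x$ is

$$P_0(c_0),\dots,P_{q-1}(c_{q-1}),\ E_{\sigma_1}(c_0,y_1),E_{\sigma_2}(y_1,y_2),\dots,E_{\sigma_k}(y_{k-1},y_k)\ \to\ goal.$$

This clause is flat and has $t$ terms, of which $k$ are variables.

**Definition 5 (Spelling)** A set $A$ *spells* $x$ if the antecedent of $C_x$ maps into $A$. The fraction of words of length $k$ that $A$ spells is denoted $\mu(A)$.

Since $goal$ does not occur in $B$ or in any antecedent, Lemma 1 gives

$$T_x\models A\to b\iff B\models A\to b,\ \text{ or }\ b=goal\text{ and }cl_B(A)\text{ spells }x.\tag{1}$$

For $\alpha\in\mathcal A$ and $\sigma=(g,u,v)$, put $\alpha(\sigma)=v-\langle\alpha_g,u\rangle$. The *automaton* of $\alpha$ is

$$A_\alpha=M_\alpha\cup\{P_i(c_i)\mid i\in\mathbb F_q\}\cup\{E_\sigma(c_i,c_{i+\alpha(\sigma)})\mid i\in\mathbb F_q,\ \sigma\text{ a letter}\}.$$

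**Lemma 4** *Every $A_\alpha$ is $B$-closed and spells every word.*

**Proof.** The clauses of $B_0$ hold by the choice of $M_\alpha$. The atom $E_{(g,u,v)}(c_i,c_j)$ is present exactly when $(u,v)\in\Gamma(\alpha_g,j-i)$. So recognition derives only the atoms $S_{g,\alpha_g}$, and completion derives only edges already present. Every constant has an outgoing edge for every letter, so every word is spelled. ■

**Example 1** Let $\alpha\ne\alpha'$. The *lgg* of $A_\alpha$ and $A_{\alpha'}$ has $q^2$ terms. By Lemma 2 it is $B$-closed and spells every word, although it marks at most $\gamma G$ positions. We show next that a closed set with so few marks and markedly fewer terms spells very few words.

## 4 Proof of the lower bound

Throughout this section, up to and including the proof of Theorem 8, we take $t\le w<q^2$ and put

$$\eta=\left(\frac{w+1}{q^2}\right)^k.$$

Sizes are relative to $B$.

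### 4.1 Brief description

We assign to each permitted query a default answer, which is valid for all but an $\eta$ fraction of the targets. This is the pattern of the approximate fingerprint and certificate methods [Ang90, HPRW96].

For membership queries, Lemma 5 shows that a narrow closed set spells either every word or at most an $\eta$ fraction. For equivalence queries, Lemma 6 shows that an antecedent spelling more than this fraction maps into few automata, even if it is much wider than $w$. A hypothesis of size $L$ therefore contains a clause that is wrong for most targets, or misses some automaton.

### 4.2 Proof

**Lemma 5** *If $A$ is $B$-closed and has at most $w$ terms, then $\mu(A)=1$ or $\mu(A)\le\eta$.*

**Proof.** If some $P_i(c_i)$ is missing, then $\mu(A)=0$. Assume that all are present. If $A$ marks every position, completion gives every constant an edge to a constant for every letter, and $\mu(A)=1$.

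Otherwise $A$ marks at most $\gamma G$ positions, by Lemma 3. Fix terms $\tau,\tau'$ and an unmarked position $g$. By the recognition clauses, the set

$$\{(u,v)\mid E_{(g,u,v)}(\tau,\tau')\in A\}$$

contains no $r+1$ affinely independent points. It thus has at most $q^{r-1}$ of the $q^{r+1}$ points. Hence a uniformly random letter $\sigma$ satisfies $E_\sigma(\tau,\tau')\in A$ with probability at most $\gamma+q^{-2}$.

There are at most $w^k$ choices for the images of $y_1,\dots,y_k$, and the letters of a random word are independent. Since $w\gamma\le q^{-2}$, we obtain $\mu(A)\le w^k(\gamma+q^{-2})^k\le\eta$. ■

The next proof is a second moment argument in the style of Lindsey's lemma (see [CG88]).

**Lemma 6** *If $Q$ has at most $L$ terms and $\mu(Q)>\eta$, then $Q$ maps into $A_\alpha$ for fewer than $2Lq^{2k}$ words $\alpha\in\mathcal A$.*

**Proof.** Let $W$ be the set of these words, and assume that it is nonempty. For $\alpha\in W$, fix $\theta_\alpha$ with $Q\theta_\alpha\subseteq A_\alpha$.

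Fix a term $\tau$ of $Q$, and write $\tau\theta_\alpha=c_{j_\alpha}$. Let $\omega$ be a primitive complex $q$-th root of unity, and define

$$\Phi(x)=\frac1{|W|}\sum_{\alpha\in W}\omega^{\alpha(\sigma_1)+\dots+\alpha(\sigma_k)-j_\alpha}.$$

Suppose that $x$ labels a path from $c_0$ to $\tau$ in $Q$. The image of this path in $A_\alpha$ ends at $c_{j_\alpha}$. So every exponent is zero in $\mathbb F_q$, and $\Phi(x)=1$.

For $\alpha\ne\alpha'$, averaging first over $u$ and then using Lemma 3 gives

$$\mathbf E_\sigma\,\omega^{\alpha(\sigma)-\alpha'(\sigma)}=\mathbf E_{g,u}\,\omega^{\langle\alpha'_g-\alpha_g,u\rangle}=\Pr_g[\alpha_g=\alpha'_g]\le\gamma.$$

Expanding the square and using the independence of the letters, we get $\mathbf E_x|\Phi(x)|^2\le1/|W|+\gamma^k$. This bounds the fraction of words that label a path from $c_0$ to $\tau$. Summing over $\tau$,

$$q^{-2k}\le\eta<\mu(Q)\le L/|W|+L\gamma^k.$$

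Since $L\gamma^k=t^{-3k}\le q^{-2k}/2$, it follows that $|W|<2Lq^{2k}$. ■

**Lemma 7** *Every membership query of width at most $w$, and every equivalence query of size at most $L$, has a default answer that is valid for all but at most an $\eta$ fraction of the targets $T_x$. For an equivalence query $H$, this answer is a clause of $H$ or a positive counterexample of width $q$.*

**Proof.** Answer a membership query with "Yes" if every $T_x$ entails it, and with "No" otherwise. By (1) and Lemma 5, the latter answer is wrong for at most an $\eta$ fraction.

Consider an equivalence query $H$. If some clause of $H$ is entailed by at most an $\eta$ fraction of the targets, return it as a negative counterexample.

Otherwise, by (1), every clause of $H$ not entailed by $B$ has the form $Q\to goal$ with $\mu(cl_B(Q))>\eta$. There are at most $L$ such clauses, each of width at most $L$. If $Q$ maps into the $B$-closed set $A_\alpha$, then so does $cl_B(Q)$. By Lemma 6, fewer than $2L^2q^{2k}<|\mathcal A|$ automata violate one of these clauses. Choose an automaton $A_\alpha$ that violates none. It is $B$-closed, hence $H$-closed, and it does not contain $goal$. So $H\not\models A_\alpha\to goal$, whereas every $T_x$ entails this clause by Lemma 4. Return it. ■

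**Theorem 8** *Fix an integer $c\ge1$. Let $q$ be prime, $2\le k\le q$ and $w\ge t=q+k$. The targets $T_x$ are flat, have length polynomial in $t$, use predicates of arity at most two, and have at most $t$ terms and $k$ variables per clause. Consider a $w$-narrow learner, possibly randomised, that knows $B$ and whose hypotheses are range restricted Horn expressions of size at most $t^{ck}$ relative to $B$. If it identifies every $T_x$ with probability at least $1/2$ within $n$ queries, then*

$$n\ \ge\ \frac12\left(\frac{q^2}{w+1}\right)^k.$$

**Proof.** The properties of the targets were shown in Section 3. The bound is trivial for $w\ge q^2$, so let $w<q^2$.

The oracle for $T_x$ gives the default answer whenever that answer is valid. Otherwise it answers truthfully, choosing any counterexample among the clauses of $T_x$ and of the hypothesis. All positive counterexamples then have width at most $t$, so all membership queries have width at most $w$.

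Fix the learner's random choices and run it on default answers for at most $n$ queries. Stop earlier if no target is consistent with the answers so far. By Lemma 7, for at least a $1-n\eta$ fraction of the words $x$, all these answers are valid. For these words the real run is the default run. Every hypothesis in that run receives a counterexample, including the output if there is one, so the learner fails. Averaging over the random choices gives $1/2\le n\eta$. ■

**Corollary 9** *Consider $w$-narrow learners, $w\ge t$, with range restricted Horn hypotheses of size at most $t^{ck}$ for a constant $c$. As $t\to\infty$, the following hold for one unknown flat clause over a known background of polynomial length.*

1. *If $2\le k=o(t)$, then $\frac12((1-o(1))t^2/w)^k$ queries are necessary.*
2. *If $0<\varepsilon<1$ is fixed, $w\le(1-\varepsilon)t^2$ and $k=\lfloor\varepsilon t/4\rfloor$, then $2^{\Omega(\varepsilon^2t)}$ queries are necessary.*

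**Proof.** Let $q$ be the largest prime not exceeding $t-k$. By the prime number theorem, $q=(1-o(1))(t-k)$. For large $t$ we have $k\le q$ and $t\le(q+k)^2$, so Theorem 8 applies with the constant $2c$. This gives part 1. In part 2, eventually $q\ge(1-\varepsilon/3)t$ and $q^2/(w+1)\ge1+\varepsilon/4$. ■

**Corollary 10** *If the constants $c_i$ are replaced by variables, so that $C_x$ is function free with $t$ variables, then the bound of Theorem 8 holds after division by $w$.*

**Proof.** A path may now start at any term satisfying $P_0$. In Lemma 5, either some $P_i$ holds of no term and $\mu(A)=0$, or we choose a term satisfying each $P_i$ to play the part of $c_i$. The union bound is over $w^{k+1}$ paths, so $\eta$ becomes $w\eta$. In Lemma 6, every term satisfying $P_0$ is sent to $c_0$ by every $\theta_\alpha$. The rest is unchanged. ■

## 5 Matching upper bounds

In this section the learner is given $m,t,k\ge1$, where $m$ bounds the number of unknown clauses. Let $e$ be the maximum of $t$ and the widths of the counterexamples. There are at most $N=st^a$ atoms over $t$ terms.

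A clause is specified by listing its terms, each a new variable or a function symbol applied to earlier terms, and then its atoms. Up to renaming, the class $\mathcal C$ of possible targets therefore satisfies $\log|\mathcal C|=O(\ell)$, where

$$\ell=m\bigl(st^a+t\log(2+|F|t^{a'})\bigr).$$

### 5.1 A narrow halving algorithm

We adapt the halving method of [HPRW96, Heg95] so that it respects a width bound. Fix $w\ge t$ and $0<\delta\le1/2$. For a nonempty $V\subseteq\mathcal C$, let $p(C)$ be the fraction of $V$ that entails the clause $C$.

**Definition 6 (Settled set, basis)** A range restricted clause $C$ of width at most $w$ is *accepted* if $p(C)>\delta$. The set $V$ is *settled* if every accepted clause has $p(C)\ge1-\delta$. A *basis* is a set of accepted clauses of width at most $t$ that entails all accepted clauses of width at most $t$.

**Definition 7 (Reduct)** Apply Definition 3 to a single set $A$. To *drop* a term $\tau$, take $K=Terms(A)\setminus\{\tau\}$ and $K_0=\emptyset$. To *cut* a non-variable term $\tau$, take $K=Terms(A)$ and $K_0=\{\tau\}$. The resulting sets are the *reducts* of $A$.

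These operations are close to the two minimisation steps of [AK00]. By Lemma 2, a reduct of an $H$-closed set is $H$-closed. Suppose also that $A$ violates $Q\to b$ via $\theta$. By the same lemma, the clause is still violated after dropping a term outside $Terms(Q)\theta$, or after cutting a term that is not the image of a non-variable term of $Q$.

> Set $V=\mathcal C$. After each answer, delete from $V$ the expressions inconsistent with it. Repeat:
>
> 1. While $V$ is not settled, ask a membership query for an accepted clause $C$ with $p(C)<1-\delta$.
> 2. Ask an equivalence query for a basis $H$ with the fewest clauses. If the answer is "Yes", return $H$.
> 3. On a negative counterexample $A\to b$, query the clauses of $H$ used in a forward chaining derivation of $b$ from $A$.
> 4. On a positive counterexample $A\to b$, replace $A$ by $cl_H(A)$. While $A$ has more than $t$ terms, drop a term so that the result is not $T$-closed. Then query every range restricted clause with antecedent $A$.

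Figure 1: The narrow halving algorithm

**Lemma 11** *The algorithm of Figure 1 is $w$-narrow. It identifies every $T\in\mathcal C$ with $O(\ell)$ equivalence queries and $O(\ell(\delta^{-1}+se^{a+2}))$ membership queries.*

**Proof.** Each query in step 1 removes at least a $\delta$ fraction of $V$. So there are $O(\ell/\delta)$ such queries in total.

Step 3 makes at most $se^a$ queries, each of width at most $t$. One of them is answered "No". That clause was accepted, so at most a $\delta$ fraction of $V$ survives.

In step 4, the set $cl_H(A)$ is not $T$-closed. While it has more than $t$ terms, one of them lies outside the image of a violated target clause and can be dropped. Testing whether a set is $T$-closed takes at most $se^a$ queries. The step therefore makes $O(se^{a+2})$ queries, none wider than the counterexample. The final $A$ is $H$-closed, has at most $t$ terms, and is not $T$-closed. So some clause $A\to b'$ with $b'\notin A$ is answered "Yes". The basis $H$ does not entail it, so it was not accepted. Again at most a $\delta$ fraction of $V$ survives.

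Every counterexample thus leads to a halving of $V$, and the bounds follow. ■

With $\delta=1/2$, every $V$ is settled and no factor $t^k$ appears, but the hypotheses may be very large. Some bound on their size is therefore necessary in Theorem 8. We now choose $\delta$ so that small bases exist.

### 5.2 All range restricted expressions at width $t$

Fix variables $z_1,z_2,\dots$. A set is *normal* if its variables form an initial segment of this list. Let $Q\to b$ be a range restricted clause with $k'\le k$ variables and $t'\le t$ terms. A substitution $\theta$ on its variables is *tight* if each image $y\theta$ is one of $z_1,\dots,z_{k'}$, or equals $\tau\theta$ for a non-variable $\tau\in Terms(Q)$. Tight instances play the part of the transformation $U(T)$ in [AK00, AK02].

**Lemma 12** *There are at most $t^k$ tight substitutions. If a normal set $A$ violates $Q\to b$ via $\theta$, and no reduct of $A$ violates this clause, then $\theta$ is tight.*

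**Proof.** For each variable $y$, record a $z_i$ or a $\tau$ as in the definition. There are $k'+(t'-k')=t'$ options. The record determines $y\theta$ by induction on its depth, because the variables of a recorded $\tau$ are sent to proper subterms of $y\theta$. This gives the count.

For the second claim, no term can be dropped, so $Terms(A)=Terms(Q)\theta$. Thus $A$ has at most $k'$ variables. No term can be cut, so every non-variable term of $A$ is the image of a non-variable term of $Q$. Hence $\theta$ is tight. ■

**Lemma 13** *Put $m^*=mt^k$, $w=t$ and $\delta=1/(12m^*N)$. Every settled $V$ has a basis with fewer than $4m^*N$ clauses.*

**Proof.** Call $A$ *open* if some clause $A\to b$ with $b\notin A$ is accepted. The *weight* of $A$ is the triple consisting of its numbers of terms, non-variable terms and atoms, ordered lexicographically. Reducts and proper subsets have smaller weight.

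Start with $H_1=\emptyset$. As long as there is an open $H_i$-closed set, choose one of least weight, rename it to be normal, and call it $A_i$. Obtain $H_{i+1}$ by adding all accepted clauses with antecedent $A_i$. If the process stops at $H$, then $H$ is a basis. Indeed, an accepted clause $A\to b$ not entailed by $H$ would make $cl_H(A)$ open.

Suppose that the process produces $4m^*$ sets. Say that $A_i$ is *good* for $T\in V$ if it is not $T$-closed but all its reducts are. It has at most $2t$ reducts, and by minimality none is open. So it fails to be good for at most a fraction $(2tN+1)\delta\le1/4$ of $V$. For a random $T\in V$, the expected number of good sets is thus at least $3m^*$.

By Lemma 12, each good set violates, via the identity substitution, one of at most $m^*$ tight instances of clauses of $T$. The expected number of pairs of sets that share an instance in this way is therefore at least $2m^*$. There are fewer than $8(m^*)^2$ pairs. So some $A_i,A_j$ with $i<j$ share an instance for more than a $1/(4m^*)$ fraction of $V$.

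We finish with the intersection argument of [AFP92]. Each of these targets entails a clause $A_i\cap A_j\to b$ with $b\notin A_j$. There are at most $N$ choices of $b$, so one such clause is accepted. Thus $A_i\cap A_j$ is open. It is also $H_i$-closed, so minimality gives $A_i\cap A_j=A_i$. But then $A_i\to b$ belongs to $H_j$ and is violated by $A_j$, a contradiction. ■

**Theorem 14** *With unbounded computation, a $t$-narrow learner identifies every range restricted Horn expression with parameters $m,t,k$ using $O(\ell)$ equivalence queries and $O(\ell(mst^{k+a}+se^{a+2}))$ membership queries. Its hypotheses have fewer than $4mst^{k+a}$ clauses, each of width at most $t$.*

**Proof.** Combine Lemmas 11 and 13. ■

### 5.3 Definitions over a background theory

Designate some predicates as *goal predicates*. Let $B$ be any known expression without goal predicates, with clauses of width at most $t$. It may be recursive. A *definition* $\Delta$ is an expression whose consequents are goal atoms and whose antecedents contain no goal atoms. The targets are now $B\wedge\Delta$, where $\Delta$ has at most $m$ clauses. The targets of Theorem 8 have this form, with $m=1$.

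We may assume $w\le t^2$. Let $R$ be any of the following values whose condition holds:

$$R=\begin{cases}1&\text{if }w=t^2,\\ \bigl(t^2/(w-t)\bigr)^t&\text{if }w>t,\\ \bigl(t^2/(w-t-k)\bigr)^k&\text{if }w>t+k\text{ and the definitions are required to be flat.}\end{cases}$$

**Lemma 15** *Put $\delta=1/(3m^2R+2w)$. Every settled $V$ has a basis consisting of $B$ and at most $m$ further clauses.*

**Proof.** Call a range restricted clause *standard* if its consequent is a goal atom, and its antecedent is $B$-closed and has no goal atoms. By Lemma 1, $B\wedge\Delta$ entails a standard clause exactly when a clause of $\Delta$ subsumes it.

Let $\mathcal F$ be the set of accepted standard clauses of width at most $t$. Consider an accepted clause of width at most $t$ that $B$ does not entail. Closing its antecedent under $B$ and deleting the goal atoms from it gives a member of $\mathcal F$. Together with $B$, this member entails the original clause. So a basis is formed by $B$ and one representative of each minimal class of $\mathcal F$ under subsumption.

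Suppose that there are $m+1$ representatives. At least half of $V$ entails all of them, since $(m+1)\delta\le1/2$. Hence some two of them, $A_1\to b_1$ and $A_2\to b_2$, are subsumed by a common clause of $\Delta$ for at least a $1/(m(m+1))$ fraction of $V$. For each such target, fix the clause $Q\to b$ and the two substitutions $\theta_1,\theta_2$. Call the pairs $(\tau\theta_1,\tau\theta_2)$ with $\tau\in Terms(Q)$ *required*. There are at most $t$ of them.

Choose a set $K$ of at most $w$ pairs from $Terms(A_1)\times Terms(A_2)$ as follows. If there are at most $w$ pairs in all, take them all. Otherwise, in the general case, take $w$ pairs uniformly at random. In the flat case, take $w-t$ pairs uniformly at random and add every pair of equal constants. Only $k$ required pairs then depend on chance. In each case, $K$ contains all required pairs with probability at least $1/R$.

Some fixed $K$ therefore serves at least a fraction $1/(m(m+1)R)>\delta$ of $V$. Form $\Pi$ from this $K$, with $K_0=\emptyset$. By Lemma 2, the targets served all entail the same clause $\Pi\to b^*$, where the arguments of $b^*$ are the terms $[\kappa]$ for the pairs $\kappa$ of corresponding arguments of $b_1$ and $b_2$. This clause is standard and accepted, and it subsumes both representatives.

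It remains to reduce its width. Let $C$ be an accepted standard clause of width greater than $t$. For each target entailing $C$, some term of $C$ lies outside the image of a subsuming clause. Dropping this term, and rewriting the consequent accordingly, gives a narrower standard clause that subsumes $C$ and is entailed by that target. One term serves at least a fraction $(1-\delta)/w>\delta$ of $V$, so the corresponding clause is accepted.

Repeating this step gives a member of $\mathcal F$ that subsumes two inequivalent minimal members, which is impossible. ■

The argument is a fractional version of the product-and-minimise method of [RT97, CDK13].

**Theorem 16** *With unbounded computation, a $w$-narrow learner identifies every definition with parameters $m,t,k$ over a known background $B$ using $O(\ell)$ equivalence queries and $O(\ell(m^2R+se^{a+2}))$ membership queries, with $R$ as above. Its hypotheses consist of $B$ and at most $m$ clauses of width at most $t$.*

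**Proof.** The proof of Lemma 11 applies to any choice of basis. Use the basis of Lemma 15, and note that $w\le e^2$. ■

## 6 Comparison of results

| | Class | Width | Number of queries |
|---|---|---|---|
| [AK02] | range restricted | $t$ | at most $t^{3k}\cdot poly$ |
| Theorem 14 | range restricted | $t$ | at most $t^{k}\cdot poly$ |
| Theorem 16 | flat definitions over a background | $t+k<w\le t^2$ | at most $(t^2/(w-t-k))^k\cdot poly$ |
| Theorem 16 | definitions over a background | $t^2$ | at most $poly$ |
| Theorem 8 | one flat clause over a background | $w\ge t$ | at least $\frac12((t-k)^2/(w+1))^k$ |

Here $poly$ is a polynomial in $\ell$ and $e$, for fixed predicate arity. The last row assumes that $t-k$ is a prime at least $k$, and that hypotheses are range restricted Horn expressions of size $t^{O(k)}$.

On the hard targets, the learner of Theorem 16 obeys this size restriction. The learners of [AK02] and Theorem 14 use hypotheses of size $t^{k+O(1)}$, so they obey it with $c=2$ once $k$ exceeds a constant. The upper and lower bounds therefore refer to the same model.

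In that model, the optimal exponent of $t$ at width $t$ is $k+O(1)$, for targets of bounded arity when the other parameters are polynomial in $t$. For flat definitions over a background, with $k=o(t)$, $t=o(w)$ and $w\le t^2$, the worst-case number of queries is $((1+o(1))t^2/w)^k$ up to polynomial factors. When $k$ may be proportional to $t$, polynomially many queries suffice at width $t^2$ and do not suffice at width $(1-\varepsilon)t^2$. The quadratic size of the *lgg* is thus necessary, including its leading constant.

These results do not settle the question in [KLOW18] for learners of unrestricted width. They also leave open the exact trade-off for arbitrary recursive targets above linear width, and whether quadratic width is needed without a background theory.

## References

[ABN+92] N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory*, 38, 1992.

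[AFP92] D. Angluin, M. Frazier and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9, 1992.

[AK00] M. Arias and R. Khardon. A new algorithm for learning range restricted Horn expressions. Report EDI-INF-RR-0010, University of Edinburgh, 2000.

[AK02] M. Arias and R. Khardon. Learning closed Horn expressions. *Information and Computation*, 178, 2002.

[AK06a] M. Arias and R. Khardon. Complexity parameters for first order classes. *Machine Learning*, 64, 2006.

[AK06b] M. Arias and R. Khardon. The subsumption lattice and query learning. *Journal of Computer and System Sciences*, 72, 2006.

[Ang90] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.

[CDK13] B. ten Cate, V. Dalmau and P. Kolaitis. Learning schema mappings. *ACM Transactions on Database Systems*, 38, 2013.

[CG88] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17, 1988.

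[FP93] M. Frazier and L. Pitt. Learning from entailment: An application to propositional Horn sentences. In *International Conference on Machine Learning*, 1993.

[Heg95] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Conference on Computational Learning Theory*, 1995.

[HPRW96] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43, 1996.

[Kha99a] R. Khardon. Learning function-free Horn expressions. *Machine Learning*, 37, 1999.

[Kha99b] R. Khardon. Learning range restricted Horn expressions. In *European Conference on Computational Learning Theory*, 1999.

[KLOW18] B. Konev, C. Lutz, A. Ozaki and F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research*, 18, 2018.

[LMSS01] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman. Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 47, 2001.

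[Plo70] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence*, 5, 1970.

[RT97] C. Reddy and P. Tadepalli. Learning Horn definitions with equivalence and membership queries. In *International Workshop on Inductive Logic Programming*, 1997.

[SS96] M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.
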